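# Knapsack Stop Points Without the Full Table

Claude

*Autonomous unpublished manuscript*

## 1 Foreword

Take an unlimited-supply knapsack problem with $N$ item types, and let $w_1$ be the weight of the type of highest density. Landa [La] showed that its whole periodic behavior, including the exact capacities at which periodicity sets in, can be computed in $O(Nw_1)$ arithmetic operations.

We compute the same information, for every fixed integer $k\ge2$, in
$$O\big((N^{k-\varepsilon}+w_1^{1+1/k-\varepsilon})\,\ell^4\big)$$
operations. Here $\ell$ bounds the bit length of the input numbers, and $\varepsilon>0$ is a very small constant depending on $k$. The algorithm is randomized and errs with probability at most $2^{-\ell}$.

Its core is a simple deterministic algorithm that uses $O(N^k+k\,w_1^{1+1/k})$ operations for all $k$ at once, however large the other weights and the values are. We also treat capacities below the periodic range. For those, the largest weight takes the place of $w_1$, up to a logarithmic factor.

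## 2 Acknowledgements

Gains, threads and stop points are Landa's concepts. Shortest paths on residues go back to Gomory [Go] and Nijenhuis [Ni]. The heredity and small support of lexicographically optimal solutions are used by Klein [Kl] and by Deng, Mao and Zhong [DMZ]. The sweep in Section 11 is the witness propagation of [DMZ].

Building a set only from its surviving subsets is the Apriori principle [AS]. Scanning the shortest available list comes from triangle listing [CN] and join algorithms [NPRR]. Separating heavy and light elements follows [AYZ].

The method of Section 9 is that of Chan, Itakura, Ma and Yu [CIMY], also presented in [Ca]. It followed the breakthrough of Alman and Vassilevska Williams [AV]. We prove a version with large digits that fits our set sizes, and we do not claim the method as new. Lemma 8 is a known kind of truncated multiplication [BHKK, HS].

Our contribution is the pruned search with its worst-case analysis, and the reduction of its two expensive stages to problems that this method accelerates.

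## 3 Introduction

We study the following problem.

> There are $N$ types of items, each with a positive integer weight and value, and each available in any quantity. Choose items of greatest total value whose total weight is at most a capacity $b$.

For large $b$, an optimal packing is obtained from one for $b-w_1$ by adding a densest item [GG]. Landa [La, HLS] finds exactly where this begins, by filling a table of $N$ rows and $w_1$ columns. Böcker and Lipták [BL] have the same bound for the Frobenius problem. Beihoffer, Hendry, Nijenhuis and Wagon [BHNW] prune the search for that problem and conjecture a better average case.

Klein [Kl] reduces the Frobenius table to a few $(\min,+)$-convolutions of length $w_1$, and his argument carries over to values. For polynomially bounded integers, such convolutions now take truly subquadratic time [AV]. Zhou [Zh] reports the exponent $1.834$, due to Liu. This helps only when $N>w_1^{0.834}$. For the related $0$–$1$ table, Seddighin and Seddighin [SS] save almost a factor $\log\log N$ for all parameters.

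How much of the table is needed? We show that most pairs of a row and a column can often be skipped. For instance, at $N=w_1^{3/4}$ the exponent of $w_1$ falls from $7/4$ to $3/2$. With randomization and polynomially bounded numbers, it falls below $3/2$.

### 3.1 Note

The table says nothing exact about a capacity that lies before the periodic range. For an arbitrary capacity, the known bounds involve the largest weight $u$. Up to logarithmic factors they are $Nu$ [CH], and the cost of a $(\min,+)$-convolution of length $u$ [AT, JR, DMZ]. The exponent $3/2$ is known when the values are also $O(u)$ [BC]. Theorem 3 addresses this second problem.

## 4 Intuition

### 4.1 Definitions and assumptions

- $w_i$ and $v_i$ are the weight and value of type $i$. Type 1 maximizes $v_i/w_i$, and we assume $w_1\ge2$.
- $u=\max w_i$ and $\ell=\lceil\log_2(N+u+\max v_i)\rceil$.
- The *gain* at capacity $b$ is the optimal value minus $v_1\lfloor b/w_1\rfloor$.
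- *Thread* $t$, for $0\le t<w_1$, consists of the capacities congruent to $t$ modulo $w_1$.
- $F(t)$ is the largest gain in thread $t$. The *stop point* $B(t)$ is the least capacity in the thread with that gain.
- $P(t)$ says whether some optimal packing for $B(t)$ weighs exactly $B(t)$.

The arrays $F,B,P$ form the *thread table*, and the general stop point is $\max_tB(t)$. Gains never decrease along a thread, since an item of type 1 can be added. So the table gives the optimum for every $b\ge B(b\bmod w_1)$.

Time means the number of arithmetic operations, comparisons and memory accesses on $O(\ell)$-bit integers. When $k$ is called fixed, constants may depend on it.

### 4.2 The goal

**Theorem 1.** *One deterministic algorithm computes the thread table in time*
$$O\big(N+\min(N,w_1)^k+k\,w_1^{1+1/k}\big)$$
*for every integer $k\ge1$, with an absolute constant.*

**Theorem 2 (main result).** *Fix an integer $k\ge2$ and let $\varepsilon=2^{-16(k+1)}$. A randomized algorithm computes the thread table, with error probability at most $2^{-\ell}$, in time*
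$$O\big(N+(\min(N,w_1)^{k-\varepsilon}+w_1^{1+1/k-\varepsilon})\,\ell^4\big).$$

**Theorem 3.** *Fix an integer $k\ge2$. After preprocessing, an optimal packing for any given capacity can be found in time $O(u\log^4u)$. The preprocessing meets the guarantees of Theorem 1, or those of Theorem 2, with $w_1$ replaced by $u\log_2u$.*

The idea is that every part of an optimal packing is optimal. So an item is worth adding to a packing only if it could be added to each smaller part of that packing. There are just $w_1$ optimal packings to be stored, and a family this small cannot pass that test very often. Most of the remaining work is in forming packings of $k$ and $k+1$ items. Those two stages we do algebraically.

## 5 Loss

We first restate the task. In the *residue problem* we are given a modulus $m$ and $n$ *generators*. Generator $i$ has a residue $a_i$ and a positive integer cost $c_i$. The residues are distinct and nonzero, and one of them is 1. For each $t\in\mathbb Z_m$ we want a cheapest multiset of generators whose residues sum to $t$.

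**Lemma 1.** *The thread table reduces in time $O(N+w_1)$ to a residue problem with $m=w_1$, $n\le\min(N,w_1)$ and $O(\ell)$-bit costs.*

*Proof.* Add a *filler* type 0 of weight 1 and value 0. A packing for capacity $b$ then becomes a multiset of weight exactly $b$. Give type $i$ the *loss* $\lambda_i=v_1w_i-w_1v_i\ge0$.

Suppose a multiset has weight $b$ in thread $t$, value $V$ and total loss $\lambda$. Then
$$V-v_1\lfloor b/w_1\rfloor=(v_1t-\lambda)/w_1. \tag{1}$$
Hence $F(t)$, $B(t)$ and $P(t)$ can be read from the lexicographically least triple (loss, weight, number of fillers) among multisets with weight in thread $t$.

Put $K=w_1u$. Give type $i$ the cost $K^2\lambda_i+Kw_i$, plus 1 for the filler. Any $w_1$ items contain a nonempty part whose weight is divisible by $w_1$. Deleting that part lowers both the triple and the cost. So both minima are attained with fewer than $w_1$ items.

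For such multisets the last two entries of the triple are less than $K$. The cost therefore encodes the triple and preserves its order. Finally, discard the types of residue 0 and keep one cheapest type of each other residue. ∎

## 6 Canonical solutions

### 6.1 Definition

Write multisets as vectors $x\in\mathbb Z_{\ge0}^n$, with unit vectors $e_i$. A vector has *size* $|x|=\sum x_i$, cost $c(x)=\sum c_ix_i$ and residue $\sum a_ix_i\bmod m$. Its *support* is $\{i:x_i>0\}$. Its *predecessors* are the vectors $x-e_i$ for $i$ in the support. The relation $y\le x$ is meant coordinatewise.

Call $x$ *better* than $y$ if it is cheaper, or if it costs the same and is lexicographically greater. This total order is unchanged by adding the same vector to both sides.

Let $X(t)$ be the best vector of residue $t$. We call these $m$ vectors *canonical*. Let $T_d(t)$ be the best vector of residue $t$ and size $d$, when one exists. If $|X(t)|=d$, then $X(t)=T_d(t)$.

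**Lemma 2.** *Let $y$ have residue $t'$. If $y\le X(t)$, then $y=X(t')$. If $y\le T_d(t)$, then $y=T_{|y|}(t')$. The support of a canonical vector has at most $\log_2m$ elements.*

*Proof.* If either of the first two claims failed, replacing the part $y$ by the better vector would improve the whole. A canonical vector with $s$ support elements has at least $2^s$ subvectors. All of them are canonical, so $2^s\le m$. ∎

### 6.2 Keys

The *key* of a nonzero vector is the pair (cost, least index in the support). Keys are compared lexicographically.

**Lemma 3.** *For $t\ne0$, the vector $X(t)$ has the least key among vectors of residue $t$. If that key is $(c,i)$, then $X(t)=X(t-a_i)+e_i$. Likewise, for $d\ge1$, the vector $T_d(t)$ has the least key $(c,i)$ among vectors of its size and residue, and it equals $T_{d-1}(t-a_i)+e_i$.*

*Proof.* The support of a lexicographically greater vector cannot begin later. The formulas follow from Lemma 2. ∎

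## 7 Neighbors

Let $H$ be a finite set of vectors, all of size $d\ge1$. For a vector $y$ of size $d-1$, define its *neighbors* by
$$\Gamma_H(y)=\{i:y+e_i\in H\}.$$
For $x\in H$, let $\mu_H(x)$ be the least value of $|\Gamma_H(y)|$ over the predecessors $y$ of $x$. This will bound the work spent on $x$.

### 7.1 Counting neighbors

**Lemma 4.** *Let $\sigma\le d|H|$ be the sum of the support sizes of the members of $H$. Then*
$$\sum_{x\in H}\mu_H(x)\le\sigma\,|H|^{1/d}.$$

*Proof.* Assume $H$ is nonempty, and call the sum $Z$. Pick $x\in H$ with probability $\mu_H(x)/Z$. The entropy of $x$ is
$$h=\log Z-\mathbb E\log\mu_H(x),$$
and $h\le\log|H|$.

Write $x$ as a sorted $d$-tuple of indices. Let $y_j$ be the predecessor obtained by deleting entry $j$, and let $h_j$ be its entropy. Han's inequality [Ha], which holds for every random $d$-tuple, says that $(d-1)h\le\sum_jh_j$.

The numbers $|\Gamma_H(y)|/\sigma$ sum to 1 over all $y$. By nonnegativity of relative entropy,
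$$h_j\le\mathbb E\log\frac{\sigma}{|\Gamma_H(y_j)|}\le\log\sigma-\mathbb E\log\mu_H(x)=h+\log\frac\sigma Z .$$
Summing over $j$ gives $d\log(Z/\sigma)\le h\le\log|H|$. ∎

### 7.2 Rare generators

The bound improves when no generator is used often.

**Lemma 5.** *Suppose $d\ge2$ and each generator occurs in at most $\tau$ members of $H$. Then*
$$\sum_{x\in H}\mu_H(x)\le d^2\,|H|\,\tau^{1/(d-1)}.$$

*Proof.* Let $H_i=\{x-e_i:x\in H,\ x_i>0\}$. Then $|H_i|\le\tau$ and $\sum_i|H_i|\le d|H|$.

If $y$ is a predecessor of $x-e_i$, then $y+e_i$ is a predecessor of $x$, and $\Gamma_{H_i}(y)=\Gamma_H(y+e_i)$. Therefore $\mu_H(x)\le\mu_{H_i}(x-e_i)$ whenever $x_i>0$. By Lemma 4, the sum is at most $\sum_i(d-1)|H_i|^{1+1/(d-1)}$, which is within the stated bound. ∎

## 8 Algorithm, take one

### 8.1 The search

Each residue $t$ has a tentative key, initially infinite, and a list $U(t)$, initially empty. To *offer* a vector is to lower the tentative key of its residue to the key of that vector, if the latter is smaller. Offers to settled residues are ignored. An offer needs only the residue and the key.

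1. Settle residue 0 with $X(0)=0$. Offer every $e_i$.
2. While some residue is unsettled:
   - 2.1. Take an unsettled $t$ with the least tentative key $(c,i)$.
   - 2.2. Settle it with $X(t):=X(t-a_i)+e_i$.
   - 2.3. For every $j$ in the support of $X(t)$, append $j$ to $U(t-a_j)$.
   - 2.4. Take the shortest of the lists touched in step 2.3. For each $l$ in it, offer $X(t)+e_l$.

This is Dijkstra's algorithm, except that step 2.4 scans one list in place of all the generators.

### 8.2 Why nothing is missed

**Lemma 6.** *The search finds all canonical vectors. This remains true if extra vectors are offered at the start. For any $d\ge1$, step 2.4 may be skipped at vectors of size $d$, provided that the keys of all canonical vectors of size $d+1$ are offered at the start.*

*Proof.* Suppose every residue settled so far received its correct vector and key. By Lemma 2, $U(t')$ consists of those $l$ for which $X(t')+e_l$ is a settled canonical vector.

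We claim that a nonzero canonical vector $z$ has been offered once all its predecessors are settled. This is clear for the sizes offered at the start. Otherwise let $x=z-e_l$ be the predecessor settled last. Suppose step 2.4 for $x$ used the list belonging to $x-e_j$. The vector $x-e_j+e_l=z-e_j$ is a predecessor of $z$, so it was settled by then. Hence $l$ was in the list, and $z$ was offered.

Now let step 2.1 choose $t$ with key $(c,i)$. Take a minimal unsettled vector $z\le X(t)$. It is canonical, and by the claim it has been offered. Thus $c\le c(z)\le c(X(t))$.

On the other hand, $c$ is the cost of some vector of residue $t$, so $c\ge c(X(t))$. Costs are positive, and therefore $z=X(t)$. So $X(t)$ has been offered and its predecessors are settled. By Lemma 3, step 2.2 is correct. ∎

### 8.3 The work done

**Lemma 7.** *Let $k\ge1$. Step 2.4 makes $O(n^k+k)$ offers at vectors of size less than $k$. It makes $O(k\,m^{1+1/k})$ offers at vectors of size at least $k$. Each offer takes constant amortized time, and all other work takes time $O(m\log m)$.*

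*Proof.* Keep the keys in a Fibonacci heap, and store each vector by its nonzero entries. The last sentence then follows from Lemma 2 and $n<m$.

Let $S_d$ be the set of canonical vectors of size $d$. Since $|S_d|\le n^d$, these vectors cause at most $n^{d+1}$ offers. This proves the first bound.

A vector $x\in S_d$ causes at most $\mu_{S_d}(x)$ offers. By Lemmas 2 and 4, the total for $d\ge k$ is at most
$$\sum_{d\ge k}|S_d|\,\min(d,\log_2m)\,m^{1/d}.$$
The function $\phi(d)=d\,m^{1/d}$ decreases until $d=\ln m$, where it takes its minimum $e\ln m$. For $k\le d\le\ln m$, the coefficient of $|S_d|$ is therefore at most $\phi(k)$. For $d>\ln m$, it is at most $e\log_2m\le\phi(k)/\ln2$. Finally, $\sum_d|S_d|=m$. ∎

Since $m\log m=O(k\,m^{1+1/k})$, Lemmas 1, 6 and 7 prove **Theorem 1**.

## 9 Sums

To go below Theorem 1, we must combine two lists without looking at every pair. Fix $k\ge2$ and put
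$$q=32^{k+1},\qquad r=2q-1,\qquad\gamma=q^{-3}.$$
Other letters in this section have local meanings.

### 9.1 Selected coefficients

A set $E\subseteq\{0,\dots,r-1\}^L$ is *closed* if it contains every nonnegative vector lying below one of its members.

**Lemma 8.** *Let $E$ be closed, let $p\ge r$ be prime, and let $f,g:E\to\mathbb Z_p$. For a given $s$, the sums*
$$\sum_{T\le S}f(T)g(S-T)\qquad(S\in E,\ |S|=s)$$
*can all be computed with $|E|(Lr)^{O(1)}$ field and table operations.*

*Proof.* Write $(z)_t=z(z-1)\cdots(z-t+1)$. Define
$$f_j(z)=\sum_{T\in E,\ |T|=j}f(T)\prod_i(z_i)_{T_i},$$
and define $g_j$ in the same way. The polynomial $Q=\sum_jf_jg_{s-j}$ has total degree at most $s$. For $|S|=s$, the required sum is the coefficient of $z^S$ in $Q$. That coefficient equals
$$\sum_{Y\le S}Q(Y)\prod_i\frac{(-1)^{S_i-Y_i}}{Y_i!\,(S_i-Y_i)!}. \tag{2}$$
Indeed, this finite difference sends $z^S$ to 1. It sends $z^T$ to 0 if some $T_i<S_i$, and that covers every other monomial of degree at most $s$.

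We have $(y)_t=0$ for integers $0\le y<t$. So evaluating $f_j$ or $g_j$ on $E$, and computing (2), are transformations of the form
$$h'(Y)=\sum_{T\le Y}h(T)\prod_i\omega(Y_i,T_i).$$
Such a transformation can be applied one coordinate at a time, without leaving $E$, in $O(Lr|E|)$ operations. We need $O(Lr)$ of them. Storing $E$ in a trie adds a factor polynomial in $L$ and $r$. ∎

### 9.2 Recognizing sums

**Lemma 9.** *Let $M,W\ge2$ and $0<\delta\le1/2$. Let $A,B,C$ be sets of integers in $[0,W]$, each with at most $M^{k/(k+1)}$ elements, and suppose $|A||B|\le M$. Then $C\cap(A+B)$ can be found, with error probability at most $\delta$, in time $O(M^{1-\gamma}\log^2W\log(1/\delta))$.*

*Proof.* **Parameters.** Let $L$ be a positive multiple of $r$. Call $S\in\{0,\dots,r-1\}^L$ *balanced* if each digit occurs in it $L/r$ times. A balanced vector has size $s=L(q-1)$. Equal frequencies maximize the multinomial coefficient, so there are at least $r^L/(L+1)^r$ balanced vectors.

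A digit $t$ is a sum of two digits below $q$ in $\min(t+1,r-t)$ ways. So a balanced vector is a sum of two vectors in $\{0,\dots,q-1\}^L$ in exactly
$$D=\big(q!\,(q-1)!\big)^{L/r}$$
ways. The bound $q!\ge e(q/e)^q$ gives $D\ge(q/3)^L$. The inequality of arithmetic and geometric means gives $D\le(q^2/r)^L$. Thus $M_0=q^{2L}/D$ satisfies
$$r^L\le M_0\le(3q)^L .$$

By Chebyshev's prime bounds, there is $\Lambda=O(\log W)$, with $\Lambda\ge1$, that has the following property. For every $Y\ge2$, a random prime in $(Y,2Y]$ divides a given nonzero integer of absolute value at most $2W$ with probability at most $\Lambda/Y$.

Take the least $L$ with $M_0\ge256\Lambda^2M$. Then $M_0=O(\Lambda^2M)$, and
$$16\Lambda\max(|A|,|B|,|C|)\le M_0^{k/(k+1)}\le(q/8)^L. \tag{3}$$
Number the elements of $A$ from 1 to $|A|$. List the primes in $(q^L,2q^L]$ with a sieve.

**One trial.** All random choices are independent.

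1. Choose $j$ uniformly from $1,\dots,\lceil\log_2M\rceil+1$. Form $A'$ by keeping each element of $A$ with probability $2^{-j}$.
2. Choose uniformly a listed prime $p$, a nonzero $\theta\in\mathbb Z_p$, and $\varphi,\psi\in\mathbb Z_p$.
3. The *code* of $a\in A'$ is the vector of $L$ base-$q$ digits of $(\theta a+\varphi)\bmod p$. If this residue is at least $q^L$, then $a$ has no code. Code each $b\in B$ in the same way, using $\theta b+\psi$.
4. For each $c\in C$, put $z=(\theta c+\varphi+\psi)\bmod p$. List the balanced $S$ with $\sum_iS_iq^{i-1}\in\{z,z+p\}$.
5. Let $E$ be the set of all vectors below a listed one. For $T\in E$, let $f(T)$ be the sum of the serial numbers of the elements of $A'$ with code $T$. Let $g(T)$ count the elements of $B$ with code $T$. Apply Lemma 8.
6. Report $c$ if the result at some vector listed for $c$ is the serial number of an $a$ with $c-a\in B$.

Every reported $c$ belongs to $A+B$.

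**The cost of a trial.** In step 4, each digit of $S$ is determined modulo $q$ by the target integer and the lower digits. So it has at most two possible values, and at most $2^{L+1}|C|$ vectors are examined.

Below each listed vector there are at most $\binom{2L}{L}\le4^L$ vectors of size at least $s-L$. By (3), these account for at most $q^L$ members of $E$.

All other members have size below $s-L$. The mean size in $\{0,\dots,r-1\}^L$ is $s$. By Hoeffding's inequality, their number is therefore at most
$$r^Le^{-2L/(r-1)^2}\le r^Le^{-L/(2q^2)}.$$
The last quantity exceeds $q^L$. We generate $E$ by searching downward from the listed vectors. A trial thus takes time $r^Le^{-L/(2q^2)}L^{O(1)}$, and this bound also covers the sieve.

**The chance of success.** Fix $c\in C\cap(A+B)$, and suppose it has $\nu$ representations. One choice of $j$ has $1/4<\nu2^{-j}\le1/2$. For that choice, exactly one representation survives with probability at least $1/8$. Condition on a set $A'$ in which exactly one representation $c=a+b$ survives.

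Call another pair $(a',b')\in A'\times B$ *false* if $a'+b'\equiv c\pmod p$. Call $p$ *good* if both of the following hold:

- no other element of $A$ is congruent to $a$, and no other element of $B$ is congruent to $b$;
- there are at most $4\Lambda M/q^L$ false pairs.

The first condition fails with probability at most $1/8$, by (3). The second fails with probability at most $1/4$, by Markov's inequality. Condition on a good $p$. Every false pair then has $a'\not\equiv a$.

The residues $x=\theta a+\varphi$ and $y=\theta b+\psi$ are uniform, and $x,y,\theta$ are independent. So $a$ and $b$ have codes with a balanced sum $S$ with probability at least
$$\frac{r^L}{(L+1)^r}\cdot\frac D{p^2}\ge\frac{r^L}{4(L+1)^rM_0}.$$
Condition on such $x$ and $y$. Then $S$ is listed for $c$.

Any other pair whose codes sum to $S$ is false. For a false pair, the residue $\theta a'+\varphi=x+\theta(a'-a)$ is uniform on $p-1\ge q^L$ values. At most $D$ of those values can be the first part of a splitting of $S$. So the probability that any other pair contributes to $S$ is at most
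$$\frac{4\Lambda M}{q^L}\cdot\frac D{q^L}=\frac{4\Lambda M}{M_0}<\frac12 .$$
If none does, the result at $S$ is the serial number of $a$, which is less than $p$. Then $c$ is reported.

**Repetition.** Since $\log M=O(L)$, a trial reports $c$ with probability $\Omega\big(r^L/(M_0(L+1)^{r+1})\big)$. Recall that $M_0\ge r^L$. It follows that $(M_0/r^L)L^{O(1)}\log(1/\delta)$ trials report all of $C\cap(A+B)$, except with probability $\delta$. Their total time is
$$M_0\,e^{-L/(2q^2)}L^{O(1)}\log(1/\delta)\le M_0^{\,1-1/(2q^2\ln 3q)}L^{O(1)}\log(1/\delta).$$
Finally, $2q^2\ln3q<q^3$ and $L=O(\log M_0)$. So the time is $O(M_0^{1-\gamma}\log(1/\delta))$. ∎

### 9.3 Cheapest sums

**Lemma 10.** *Let $f,g$ be partial functions from $\mathbb Z_m$ to the integers in $[0,W]$, with $W\ge m$. Suppose $M\ge m^{1+1/k}$ and $M\ge|\operatorname{dom}f|\,|\operatorname{dom}g|$. Then all the values*
$$h(t)=\min\{f(x)+g(y):x+y\equiv t\}$$
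*can be found, with error probability at most $\delta\le1/2$, in time $O(M^{1-\gamma}\log^3W\log(W/\delta))$.*

*Proof.* Define $h_j$ in the same way from $f_j=\lfloor f/2^j\rfloor$ and $g_j=\lfloor g/2^j\rfloor$. When $2^j>W$, every finite value of $h_j$ is 0. In general, a finite $h_j(t)$ is $2h_{j+1}(t)$ plus 0, 1 or 2. Going down from large $j$ to 0, we therefore have at most three candidates $v$ for each $h_j(t)$.

Represent residues by $0,\dots,m-1$. Put $A=\{x+2mf_j(x)\}$ and $B=\{y+2mg_j(y)\}$. The candidate $v$ is attained at $t$ exactly when $t+2mv$ or $t+m+2mv$ lies in $A+B$. These are at most $6m$ questions, and Lemma 9 answers them with $36M$ in place of $M$. There are $O(\log W)$ rounds, among which we divide the allowed error. ∎

## 10 The algorithm

### 10.1 Adding many generators at once

Suppose the vectors $T_d(t)$ are known for some $d\ge1$, and let $J$ be a set of generators. To *extend $T_d$ by $J$* is to find, for every $t$, the least key among the vectors $T_d(t-a_j)+e_j$ with $j\in J$.

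Two calls to Lemma 10 do this. Encode a key $(c,i)$ as $(n+1)c+i$. If $x$ has key $(c,i)$, then the encoded key of $x+e_j$ is the smaller of
$$\big((n+1)c+i\big)+(n+1)c_j\qquad\text{and}\qquad(n+1)c+\big((n+1)c_j+j\big).$$
Each expression is a function of the residue of $x$ plus a function of $a_j$. We minimize the two separately and take the smaller result.

### 10.2 The steps

Put $\tau=m^{1-1/k-\gamma/2}$.

1. Find all $T_{k-1}(t)$ by listing the vectors of size $k-1$.
2. Extend $T_{k-1}$ by all generators. Recover the vectors $T_k(t)$ from their keys.
3. Call a generator *heavy* if it occurs in more than $\tau$ of the vectors $T_k(t)$. Extend $T_k$ by the heavy generators.
4. Let $H$ consist of the vectors $T_k(t)$ with no heavy generator. For each $x\in H$, take a predecessor $y$ with the smallest $\Gamma_H(y)$. Form the key of $x+e_l$ for every $l\in\Gamma_H(y)$.
5. Run the search of Section 8, offering at the start all keys found in steps 2–4. Skip its step 2.4 at vectors of sizes $k-1$ and $k$.

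**Lemma 11.** *Suppose $m$ and the costs have $O(\ell)$ bits. These steps find all canonical vectors, with error probability at most $2^{-\ell}$, in time $O\big((n^{k-\varepsilon}+m^{1+1/k-\varepsilon})\ell^4\big)$.*

*Proof.* Allow each of the four calls to Lemma 10 an error probability of $2^{-\ell-2}$, and assume that they succeed. A run that fails can be stopped when it exceeds the time bound.

Step 2 is correct by Lemmas 2 and 3. In particular, it supplies the key of every canonical vector of size $k$.

Let $z$ be canonical of size $k+1$. Its predecessors are canonical, so they are among the vectors $T_k(t)$. There are two cases.

- If $z$ contains a heavy generator, it is a candidate in step 3. By Lemma 3, that step finds its key.
- Otherwise all its predecessors lie in $H$. Write $z=x+e_l$. For every predecessor $y$ of $x$, the vector $y+e_l$ is a predecessor of $z$. So $l\in\Gamma_H(y)$, and step 4 finds the key of $z$.

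Every key offered belongs to an actual vector of the corresponding residue. Lemma 6 now shows that step 5 is correct.

We turn to the time, omitting the factor $\ell^4$.

Step 1 costs $O(n^{k-1}+m)$. Step 2 uses $M=n^k+m^{1+1/k}$ and costs $O(n^{k-\gamma}+m^{1+1/k-\gamma})$.

There are at most $km/\tau$ heavy generators. So step 3 uses $M=k\,m^{1+1/k+\gamma/2}$ and costs $O(m^{1+1/k-\gamma/2})$.

In step 4, each predecessor $y$ is determined by its residue, by Lemma 2. Hence all the lists $\Gamma_H(y)$ can be built in time $O(m)$. By Lemma 5, scanning them costs
$$O\big(m\,\tau^{1/(k-1)}\big)=O\big(m^{1+1/k-\gamma/(2k-2)}\big).$$

For step 5, apply Lemma 7 once with $k-1$ and once with $k+1$. Beyond the initial offers, the search costs $O(n^{k-1}+m^{1+1/(k+1)})$.

All these bounds are within the claim, because $\varepsilon\le\gamma/(2k)\le1/(k(k+1))$. ∎

Lemmas 1 and 11 prove **Theorem 2**.

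## 11 Small capacities

We now prove Theorem 3. The proof of Lemma 1 gives $B(t)<u^2$. For $b\ge u^2$, take the canonical vector of its thread, remove the fillers, and add $(b-B(t))/w_1$ items of type 1. It remains to treat $b<u^2$.

### 11.1 The first window

Add the filler, and keep one most valuable type of each weight. Let $Y(w)$ be the most valuable vector of weight exactly $w$, with ties going to the lexicographically greatest. By the exchange in Lemma 2, each subvector of $Y(w)$ is $Y(w')$ for its own weight $w'$.

Suppose $Y(w)$ has $s$ support elements. Its $0$–$1$ subvectors have distinct weights, so $2^s\le su+1$. Let $s_0=O(\log u)$ be the largest integer satisfying this inequality, and put $R=s_0u$.

Consider the residue problem with modulus $R+1$, residues $w_i$ and costs $Kw_i-v_i$, where $K=(R+1)\max v_i$. A cheapest vector has at most $R$ items, so its value is less than $K$. The cost therefore minimizes weight first and then maximizes value. Since a type of weight 1 is present, the canonical vectors are exactly $Y(0),\dots,Y(R)$.

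The preprocessing solves this residue problem and the one in Lemma 1, using Section 8 or Section 10.

### 11.2 Doubling

Put $b_j=\lfloor b/2^j\rfloor$ and $I_j=[b_j,\,b_j+R]$.

**Lemma 12.** *Given $Y$ on $I_{j+1}$, we can find $Y$ on $I_j$ in time $O(Rs_0^2)$.*

*Proof.* Keep a table holding the best vector seen for each weight in $[b_j-R,\,b_j+R]$. Ignore vectors whose weight falls outside this range.

For each known vector $y$, enter $2y-\mathbf 1_y$, where $\mathbf 1_y$ is the indicator vector of its support. Then sweep the table in increasing order of weight. From each stored vector $x$, enter $x+e_i$ for every $i$ in the support of $x$. Supports never grow, so the time is as claimed.

Let $x=Y(w)$ with $w\in I_j$, and let $y=\lceil x/2\rceil$ coordinatewise. The weight of $y$ is an integer between $w/2$ and $(w+R)/2$, so it lies in $I_{j+1}$. Since $y\le x$, the vector $y$ is one of the known ones.

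The vector $x_0=2y-\mathbf 1_y$ has the same support as $x$, and $x-x_0$ is a $0$–$1$ vector. So $x_0$ weighs at least $w-R$ and is entered. Go from $x_0$ to $x$ one item at a time. Each vector on the way is a subvector of $x$, and hence the best of its weight. It stays in the table, and the sweep enters the next one. ∎

After $O(\log u)$ halvings, the window is $[0,R]$. Applying Lemma 12 that many times yields $Y(b)$ in time $O(u\log^4u)$. This proves **Theorem 3**.

## 12 Examples

### 12.1 Case 1

Take Landa's example with weights $8,6,4,12$ and values $20,12,9,30$. The generators kept have weights $1,6,12$ and losses $20,24,0$. The search settles the threads in the following order.

| Thread $t$ | Weights in $X(t)$ | Loss | $F(t)$ | $B(t)$ | $P(t)$ |
|---|---|---|---|---|---|
| 0 | none | 0 | 0 | 0 | true |
| 4 | 12 | 0 | 10 | 12 | true |
| 1 | 1 | 20 | 0 | 1 | false |
| 5 | 1, 12 | 20 | 10 | 13 | false |
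| 6 | 6 | 24 | 12 | 6 | true |
| 2 | 6, 12 | 24 | 2 | 18 | true |
| 7 | 1, 6 | 44 | 12 | 7 | false |
| 3 | 1, 6, 12 | 44 | 2 | 19 | false |

This agrees with [La], and the general stop point is 19.

### 12.2 Case 2

Let all numbers be polynomially bounded in $w_1$. The entries below are exponents of $w_1$ in the running time.

| $N$ | Landa | Dense convolution | Theorem 1 | Theorem 2 | $k$ |
|---|---|---|---|---|---|
| $w_1^{5/16}$ | $21/16$ | $1.834$ | $5/4$ | below $5/4$ | 4 |
| $w_1^{4/9}$ | $13/9$ | $1.834$ | $4/3$ | below $4/3$ | 3 |
| $w_1^{1/2}$ | $3/2$ | $1.834$ | $3/2$ | below $3/2$ | 2 |
| $w_1^{3/4}$ | $7/4$ | $1.834$ | $3/2$ | below $3/2$ | 2 |
| $w_1^{0.85}$ | $1.85$ | $1.834$ | $1.7$ | below $1.7$ | 2 |

## 13 Conclusions

### 13.1 Algorithm characteristics

Let $N=w_1^\alpha$ for a fixed $0<\alpha\le1$, and choose $k\ge2$ with $1/k\le\alpha\le1/(k-1)$. Theorem 1 has exponent $\max(k\alpha,\,1+1/k)$. This is less than Landa's $1+\alpha$ unless $1/\alpha$ is an integer. When $\ell=w_1^{o(1)}$, Theorem 2 lowers the exponent again, for every such $\alpha$.

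When $1/\alpha$ is an integer, the whole saving comes from the technique of [CIMY]. Our $\varepsilon$ is tiny and has not been optimized, and the constants in Theorem 2 make it impractical. For $\alpha$ above about $0.917$ and polynomially bounded numbers, dense convolution remains faster than both theorems.

### 13.2 Further improvements

Landa suggests replacing $w_1$ by the greatest common divisor $g$ of the weights of all densest types. For the gains, this fits our method directly. Those types have loss 0 and generate all multiples of $g$ modulo $w_1$. So the least loss in thread $t$ depends only on $t\bmod g$. A residue problem with modulus $g$, and with the losses as costs, then gives any $F(t)$ through (1). This does not give the stop points $B(t)$.

We do not know whether the thread table can be computed in time $w_1^{1+o(1)}+N^{O(1)}$.

## References

[AS] R. Agrawal, R. Srikant. Fast algorithms for mining association rules. VLDB 1994.

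[AT] K. Axiotis, C. Tzamos. Capacitated dynamic programming: faster knapsack and graph algorithms. ICALP 2019.

[AV] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[AYZ] N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica* 17 (1997).

[BC] K. Bringmann, A. Cassis. Faster knapsack algorithms via bounded monotone min-plus-convolution. arXiv:2205.08493.

[BHKK] A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. Fourier meets Möbius: fast subset convolution, STOC 2007; Trimmed Moebius inversion and graphs of bounded degree, STACS 2008.

[BHNW] D. Beihoffer, J. Hendry, A. Nijenhuis, S. Wagon. Faster algorithms for Frobenius numbers. *Electron. J. Combin.* 12 (2005), R27.

[BL] S. Böcker, Zs. Lipták. A fast and simple algorithm for the money changing problem. *Algorithmica* 48 (2007).

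[Ca] A. Carmel. 3SUM in $O(n^{1.921})$ time via selected-entries subset convolution. arXiv:2612.10907.

[CH] T. M. Chan, Q. He. More on change-making and related problems. *J. Comput. System Sci.* 124 (2022).

[CIMY] T. M. Chan, R. Itakura, Z. Ma, Y. Yu. 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized. arXiv:2610.42012.

[CN] N. Chiba, T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14 (1985).

[DMZ] M. Deng, X. Mao, Z. Zhong. On problems related to unbounded SubsetSum: a unified combinatorial approach. SODA 2023.

[GG] P. C. Gilmore, R. E. Gomory. The theory and computation of knapsack functions. *Oper. Res.* 14 (1966).

[Go] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proc. Natl. Acad. Sci. USA* 53 (1965).

[Ha] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36 (1978).

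[HLS] T. C. Hu, L. Landa, M.-T. Shing. The unbounded knapsack problem. In *Research Trends in Combinatorial Optimization*, Springer, 2009.

[HS] J. van der Hoeven, É. Schost. Multi-point evaluation in higher dimensions. *Appl. Algebra Engrg. Comm. Comput.* 24 (2013).

[JR] K. Jansen, L. Rohwedder. On integer programming, discrepancy, and convolution. arXiv:1803.04744.

[Kl] K.-M. Klein. On the fine-grained complexity of the unbounded SubsetSum and the Frobenius problem. SODA 2022.

[La] L. Landa. Optimizing the knapsack problem. UCSD technical report, 2004.

[Ni] A. Nijenhuis. A minimal-path algorithm for the "money changing problem". *Amer. Math. Monthly* 86 (1979).

[NPRR] H. Q. Ngo, E. Porat, C. Ré, A. Rudra. Worst-case optimal join algorithms. *J. ACM* 65 (2018).

[SS] M. Seddighin, S. Seddighin. Faster pseudopolynomial time algorithm for knapsack. arXiv:2612.12790.

[Zh] H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792.
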